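# An $O(1)$ Competitive Ratio for Building Metric Traveling Salesman Tours and Paths by Online Insertion

Claude

*Autonomous unpublished manuscript*

**Abstract:** The points of an unknown metric space arrive one at a time, in an order chosen by an adversary. Each point must be inserted at once into a tour, and the relative order of the points already placed may never change. Inserting each point at its cheapest position has been known since 1977 to be $O(\log n)$-competitive, and it has been open whether any algorithm does asymptotically better. We give a deterministic polynomial time algorithm whose competitive ratio in every symmetric metric is at most a (large) absolute constant. The result extends to $s$-$t$ paths, including paths that must visit given vertices in a prescribed order. Symmetry cannot be dropped: under the asymmetric triangle inequality, even randomized algorithms have ratio $\Omega(n^{1/8})$.

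**Key words and phrases:** online algorithm, traveling salesman problem, traveling salesman path, insertion, net tree

## 1 Introduction

Many algorithms for the traveling salesman problem (TSP) grow a partial route by inserting vertices, and never reorder the vertices already on it. Chekuri and Pál [8] showed that such a commitment is cheap. By their augmentation lemma, any partial $s$-$t$ path extends to a spanning one at an extra cost of at most $2\cdot\mathrm{OPT}$, even with asymmetric distances. That extension is chosen with all the remaining vertices in view. We ask whether a comparable guarantee holds when the vertices are revealed one by one.

In the *online insertion problem*, points $x_1,x_2,\ldots,x_n$ arrive in adversarial order. Each comes with its distances to the earlier points. Neither the metric nor $n$ is known in advance. The algorithm maintains a tour and must place each new point between two consecutive points of it. It is *$c$-competitive* if its tour is always at most $c$ times as long as a shortest tour of the points seen so far.

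For symmetric metrics, Rosenkrantz, Stearns and Lewis [17] proved that choosing the cheapest position is $(\lceil\log_2 n\rceil+1)$-competitive. Azar [2] and Bafna, Kalyanasundaram and Pruhs [4] showed that this rule can lose a factor $\Omega(\log n/\log\log n)$, even in the plane. To our knowledge no $o(\log n)$ bound was known for any other rule. Azar, Panigrahi and Vardi [3] recently noted that it is unknown whether $O(\log n)$ is tight. We show that the right answer is a constant. Let $\mathrm{mst}(X)$ be the length of a minimum spanning tree of $X$, which is a lower bound on the length of any tour.

**Theorem 1.1.** *There is an absolute constant $c_0$ and a deterministic polynomial time online insertion algorithm that, in every symmetric metric, keeps a tour of length at most $c_0\cdot\mathrm{mst}(X)$ on the set $X$ of points that have arrived.*

The proof gives $c_0=3\cdot10^{10}$, which we have not tried to optimize. An online augmentation lemma for symmetric metrics follows.

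**Theorem 1.2.** *Let $P=(v_1,\ldots,v_k)$, $k\ge2$, be a given path in a symmetric metric, and let further points arrive online. They can be inserted into $P$, keeping its endpoints, so that its length is always at most $\ell(P)+c_0\cdot\mathrm{OPT}$. Here $\ell(P)$ is the initial length and $\mathrm{OPT}$ is the length of a shortest path through all current points. In particular, online insertion is $O(1)$-competitive for the symmetric $s$-$t$ path and path-constrained problems.*

Unlike the offline lemma, this fails for asymmetric distances.

**Theorem 1.3.** *Under the asymmetric triangle inequality, every online insertion algorithm for tours or for $s$-$t$ paths has competitive ratio $\Omega(n^{1/8})$. This holds for randomized algorithms against an oblivious adversary.*

**Tours vs trees:** Online Steiner tree has competitive ratio $\Theta(\log n)$ [14], because an algorithm can be made to buy the same stretch again at every scale. Insertion removes an edge, so it can reuse what was paid at a coarser scale. This works perfectly on a line. The difficulty is that in general the algorithm does not know which stretches will turn out to resemble a line, or in which direction to pass through them.

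Our algorithm keeps a tree of nested nets and lists its points in an in-order traversal. A new point goes to the left or right of its parent according to one comparison: is it closer to its grandparent than its parent is? The analysis has three steps.

1. The final point set resembles a line segment at all locations and scales, apart from exceptions whose scales sum to $O(\mathrm{mst}(X))$.
2. Hence some traversal $\pi$ of the tree, chosen with hindsight, has length $O(\mathrm{mst}(X))$.
3. Whenever the comparison disagrees with $\pi$, the path $\pi$ makes a detour as large as the mistake. These detours pay for all mistakes.

**Related Work:** Megow, Skutella, Verschae and Wiese [16] obtain constant ratios for online trees and tours when edges may be rearranged. Gu, Gupta and Kumar [13] maintain an $O(1)$-competitive tree with one edge swap per arrival. A swap can move a whole subtree, so their tree does not directly yield an insertion algorithm. Our algorithm gives another proof of their theorem, in which the tree is a path and all new edges meet the new point.

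Fixing one order of the entire space in advance can cost a factor $\Omega(\log n)$ [12]. The name "online metric TSP" is also used for a more restrictive problem, in which points are placed in the cells of a bounded array [1, 3]. Offline, the asymmetric path problem of [8] now has a constant factor approximation [11, 19].

Our net tree is a version of the cover tree [5], with the first-center assignment rule of [7]. Separating flat from non-flat scales, and telescoping triangle excesses, are ideas from Jones's traveling salesman theorem [15]. That theorem has extensions to Hilbert space [18] and to doubling curves in metric spaces [9]. Lemma 3.1 below is a discrete relative of the weak geometric lemma of that literature [10]. We prove it directly, with no assumption on dimension. Theorem 1.3 uses a recursive construction in the style of lower bounds for online chain partitioning [6].

## 2 Preliminaries

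Distances are symmetric until Section 5. Fix a moment, and let $X=\{x_1,\ldots,x_n\}$, $n\ge2$, be the points that have arrived. We assume that distinct points have positive distance, since a duplicate can be kept beside its original. Note that $\mathrm{diam}(X)\le\mathrm{mst}(X)$.

A *path* is a linear order of a set of points. We write $\ell(\cdot)$ for the length of a path or tree, and $\tau|K$ for the restriction of a path $\tau$ to a set $K$. Deleting a point never lengthens a path.

Let $r_j=2^j$ for $j\in\mathbb Z$. Set $N_j=X$ when $r_j$ is less than the minimum distance in $X$. Obtain $N_{j+1}$ by scanning $N_j$ in arrival order and keeping each point whose distance from all previously kept points exceeds $r_{j+1}$. Thus distinct points of $N_j$ are more than $r_j$ apart, and $x_1$ lies in every $N_j$.

For $y\ne x_1$ we define:

- its *level* $h(y)$, the largest $j$ with $y\in N_j$;
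- its *weight* $w(y)=r_{h(y)}$;
- its *parent* $p(y)$, the earliest point of $N_{h(y)+1}$ within distance $2w(y)$ of $y$.

We set $h(x_1)=\infty$. The parent arrives before $y$, and neither $h(y)$ nor $p(y)$ depends on later points. We have $h(p(y))>h(y)$ and
$$w(y)<d(y,p(y))\le 2w(y). \tag{1}$$
The parent relation defines the *net tree*, rooted at $x_1$. Let $D(y)$ consist of $y$ and its descendants. Let $a_j(x)$ be the first point of $N_j$ in the sequence $x,p(x),p(p(x)),\ldots$

**Lemma 2.1.** *For all $x$ and $j$ we have $d(x,a_j(x))<2r_j$. For $y\in N_j$, the point $a_{j+1}(y)$ is the earliest point of $N_{j+1}$ within distance $2r_j$ of $y$.*

*Proof.* The steps from $x$ to $a_j(x)$ start at points of distinct levels below $j$. By (1) their total length is less than $\sum_{i<j}2r_i=2r_j$. The second statement is the definition of $p(y)$ if $h(y)=j$. Otherwise $y$ itself is the only point of $N_{j+1}$ within that distance. □

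The *cell* of $z\in N_j$ is $Q_j(z)=\{x:a_j(x)=z\}$. By (1), it consists of $z$ and the sets $D(y)$ for the children $y$ of $z$ with $d(y,z)\le r_j$. In particular each $D(y)$ is a cell.

The *family* of $z\in N_{j+1}$ at level $j$ is $F_j(z)=\{y\in N_j:a_{j+1}(y)=z\}$. It consists of $z$ and its children of level $j$. The cells $Q_j(y)$ with $y\in F_j(z)$ partition $Q_{j+1}(z)$.

A path on $X$ is *hierarchical* if it visits every cell contiguously. Such a path can be taken apart cheaply.

**Lemma 2.2.** *Let $\tau$ be hierarchical, let $U\subseteq X\setminus\{x_1\}$, and let $W=\sum_{y\in U}w(y)$. Let $\mathcal K$ be the set of components of the net tree after the edges $(y,p(y))$, $y\in U$, are cut. Then*
$$-8W\le \ell(\tau)-\sum_{K\in\mathcal K}\ell(\tau|K)\le16W.$$

*Proof.* Cut the edges in order of nonincreasing $h(y)$, and follow the sum of $\ell(\tau|K)$ over the current components. When $(y,p(y))$ is cut, the component $K$ of $y$ contains $p(y)$ and all of $D(y)$.

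In $\tau|K$, let $e$ be the neighbor of the interval $D(y)$ on the side of $p(y)$. Let $b$ be the end of the interval next to $e$, and let $c$ be its other end. Since $\tau$ is hierarchical, $e,b,c$ all lie in $Q_{h(y)+1}(p(y))$. This cell has diameter less than $8w(y)$.

If the interval has a second neighbor $e'$, the cut decreases the sum by $d(e,b)+d(c,e')-d(e,e')$. This is within $d(e,c)$ of $d(e,b)$. Otherwise the decrease is $d(e,b)$. In both cases it lies between $-8w(y)$ and $16w(y)$. □

## 3 Straightness Lemma

The notions in this section are used only in the analysis. Let $y\in N_j$ and $B=\{x\in X:d(x,y)\le15r_j\}$. We call $y$ *straight at level $j$* if there is a function $f:B\to\mathbb R$ with $f(y)=0$ such that:

(S1) $\big||f(u)-f(v)|-d(u,v)\big|\le r_j/10$ for all $u,v\in B$;

(S2) every number in $[-10r_j,10r_j]$ is within $r_j/10$ of a value of $f$.

Otherwise $y$ is *crooked at level $j$*. Let $b_j$ be the number of points of $N_j$ that are crooked at level $j$, and put
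$$\beta=\sum_{j:\ r_j<\mathrm{diam}(X)}r_j\,b_j .$$

**Lemma 3.1.** *In every finite metric space, $\beta\le1.8\cdot10^6\cdot\mathrm{mst}(X)$.*

The idea is to follow the length of the shortest tree that passes near all points, as the meaning of "near" is relaxed. Many crooked points at one scale force either many long edges in the minimum spanning tree or a large drop in this length.

*Proof.* Let $M(t)$ be the minimum of $\mathrm{mst}(Y)$ over the sets $Y\subseteq X$ such that every point of $X$ is within distance $t$ of $Y$. The function $M$ is nonincreasing and takes values in $[0,\mathrm{mst}(X)]$.

Fix $j$ with $r=r_j<\mathrm{diam}(X)$. Put $\rho=r/150$ and $\Delta=\Delta_j=M(\rho)-M(67r)$. Let $\lambda=\lambda_j$ be the number of edges longer than $\rho$ in a fixed minimum spanning tree of $X$. We will show that
$$b_j\le700\lambda+112000\,\Delta/r. \tag{2}$$

*Step 1: a tree with few leaves.* Let $Y$ attain $M(\rho)$, and let $T_0$ be a minimum spanning tree of $Y$. Call an edge *long* if its length exceeds $3\rho$.

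The graph on $X$ that joins points at distance at most $\rho$ has $\lambda+1$ components. Moving each point to a nearest point of $Y$ shows that the graph on $Y$ with threshold $3\rho$ has at most $\lambda+1$ components. Hence $T_0$ has at most $\lambda$ long edges.

Let $T$ be an inclusion-minimal subtree of $T_0$ such that every vertex of $T_0$ is within distance $6\rho$ of $T$, measured along $T_0$. For $x\in X$ let $g(x)$ be a nearest vertex of $T$. Then $d(x,g(x))\le7\rho$. Since $14\rho<\mathrm{diam}(X)$, the tree $T$ has at least two vertices. Also $\ell(T)\ge M(7\rho)$, so $\ell(T_0)-\ell(T)\le\Delta$.

Let $v$ be a leaf of $T$ whose edge in $T$ is not long. By minimality, some vertex of $T_0$ is farther than $6\rho$ from $T-v$ along $T_0$. Its path to $T$ ends at $v$ and is longer than $3\rho$. These paths are disjoint for different leaves and use no edges of $T$. So $T$ has at most $2\lambda+\Delta/(3\rho)$ leaves.

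*Step 2: points near special vertices.* Call a vertex of $T$ *special* if its degree is not 2 or it meets a long edge of $T$. The special vertices divide $T$ into paths, which we call *segments*. A tree has fewer vertices of degree at least 3 than leaves. The number of segments is therefore at most
$$2\left(2\lambda+\frac{\Delta}{3\rho}\right)+2\lambda=6\lambda+100\Delta/r.$$

Write $d_T$ for distance along $T$. Distinct $y,y'\in N_j$ satisfy
$$d_T(g(y),g(y'))>r-14\rho>0.9r. \tag{3}$$
Call $y\in N_j$ *exposed* if $g(y)$ is within $d_T$-distance $50r$ of a special vertex. By (3), each end of a segment accounts for at most 56 exposed points. So at most $672\lambda+11200\Delta/r$ points are exposed.

If $y$ is not exposed, its *zone* $Z(y)$ is the set of vertices within $d_T$-distance $50r$ of $g(y)$. The zone is a path with no long edges, and all its vertices have degree 2 in $T$. It extends more than $49r$ from $g(y)$ in each direction.

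*Step 3: the other crooked points have shortcuts.* Let $y\in N_j$ be unexposed. A *shortcut* for $y$ is a pair $u,v$ of vertices of $T$ with
$$d_T(g(y),u)\le16r,\qquad d(u,v)\le31r,\qquad d_T(u,v)>d(u,v)+\rho .$$
We claim that $y$ is straight if it has no shortcut.

For $x\in B$ we have $d(g(y),g(x))\le15r+14\rho$. As this pair is not a shortcut, $d_T(g(y),g(x))<16r$. Let $f(x)$ be the signed position of $g(x)$ along $Z(y)$, with origin $g(y)$.

For $x,x'\in B$ we have $d(g(x),g(x'))\le31r$, and this pair is not a shortcut either. Hence
$$d(x,x')-14\rho\le|f(x)-f(x')|\le d(x,x')+15\rho,$$
which gives (S1). The vertices of the zone with positions in $[-11r,11r]$ belong to $B$, are fixed by $g$, and are spaced at most $3\rho$ apart. This gives (S2).

*Step 4: few points have shortcuts.* Let $S$ be the set of unexposed points that have a shortcut, and fix a shortcut $(u_y,v_y)$ for each $y\in S$.

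If two zones meet, their centers lie on one segment at distance at most $100r$. By (3), a zone meets at most 223 zones, itself included. We can thus choose at least $|S|/223$ points of $S$ with pairwise disjoint zones.

Among these, draw an arc from $y$ to $y'\ne y$ if $v_y\in Z(y')$. Out-degrees are at most one, so the underlying graph is 3-colorable. A largest color class $S'$ has $|S'|\ge|S|/669$. For $y\in S'$, neither $u_y$ nor $v_y$ lies in the zone of another point of $S'$.

Starting from $T$, process the points $y\in S'$ one at a time. Add the edge $u_yv_y$, and delete the edges and interior vertices of the following subpath of $Z(y)$.

- If $v_y\in Z(y)$, take the subpath from $u_y$ to $v_y$.
- Otherwise, the path from $u_y$ to $v_y$ in the current tree begins by running to one end of $Z(y)$. Take this initial part. It is longer than $33r$.

Earlier steps have not removed $v_y$ or changed any edge that meets $Z(y)$. Hence the deleted vertices have degree 2, and the result is again a tree. In both cases its length drops by more than $\rho$.

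Every vertex deleted for $y$ is within $66r$ of $u_y$, which is never deleted. So every point of $X$ is within $67r$ of a vertex of the final tree, and
$$M(67r)\le M(\rho)-\rho|S'|.$$
It follows that $|S|\le669\Delta/\rho=100350\Delta/r$. Together with Steps 2 and 3, this proves (2).

*Step 5: summing over scales.* An edge of length $t$ is counted in $\lambda_j$ only when $r_j<150t$. Hence $\sum_jr_j\lambda_j\le300\,\mathrm{mst}(X)$. Since $67r_j\le r_{j+14}/150$,
$$\sum_j\Delta_j\le\sum_j\big(M(r_j/150)-M(r_{j+14}/150)\big)\le14\,\mathrm{mst}(X).$$
By (2), $\beta\le(700\cdot300+112000\cdot14)\,\mathrm{mst}(X)$, which proves the lemma. □

We next describe the nets near a straight point. Distinct $u,v\in N_i$ are *linked at level $i$* if $d(u,v)\le5r_i$ and no $x\in N_i$ has $\max\{d(u,x),d(v,x)\}<d(u,v)$. A family $F_j(z)$ is *good* if some member is straight at level $j$, and *bad* otherwise.

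**Lemma 3.2.** *Let $F=F_j(z)$ be good. Then $z$ is linked at level $j+1$ to exactly two points $z^-$ and $z^+$. Moreover, $F$ can be listed as $y_1,\ldots,y_k$, with $k\le5$, so that:*

(a) *the level-$j$ links that meet $F$ are exactly the pairs $y_iy_{i+1}$, one link from $y_1$ to $F_j(z^-)$, and one link from $y_k$ to $F_j(z^+)$;*

(b) *the distance from $z$ strictly increases as one moves away from $z$ along the list.*

*Proof.* Scale so that $r_j=1$. Let $y\in F$ be straight, with ball $B$ and function $f$. All of $F$ is within distance 4 of $y$. The values of $f$ on $N_j\cap B$ differ pairwise by more than $0.9$, and we order these points by $f$. By (S1),
$$u<v<x\quad\Longrightarrow\quad\max\{d(u,v),d(v,x)\}<d(u,x). \tag{4}$$

*Links join consecutive points.* Let $i\in\{j,j+1\}$, and let $u\in N_i$ satisfy $d(u,y)\le4$. By (S2) there is $q\in B$ with $f(q)$ within $0.1$ of $f(u)+2r_i+0.2$. Then $d(q,y)\le8.5$, so $a_i(q)\in B$. Lemma 2.1 and (S1) give
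$$0<f(a_i(q))-f(u)<4r_i+0.4.$$
Thus $u$ has a successor in $N_i\cap B$ at distance at most $5r_i$. In the same way it has such a predecessor. All points within $5r_i$ of $u$ lie in $B$. By (4), these two neighbors are exactly the points linked to $u$ at level $i$.

In particular, $z$ is linked at level $j+1$ exactly to its predecessor $z^-$ and successor $z^+$ in $N_{j+1}\cap B$.

*The map $a_{j+1}$ is monotone.* Let $u<v$ be points of $N_j\cap B$ whose images $u'=a_{j+1}(u)$ and $v'=a_{j+1}(v)$ lie in $B$. Suppose that $v'<u'$. Then
$$f(v)-0.2\le f(v')+1.9<f(u')\le f(u)+2.1<f(v)+1.2,$$
so $d(u',v)<2$. Symmetrically, $d(v',u)<2$. By Lemma 2.1, each of $u',v'$ arrived before the other, a contradiction. Hence $u'\le v'$.

*The list.* List $F$ in the order of $f$. Its values lie within $2.1$ of $f(z)$, so $k\le5$. Statement (b) follows from (4).

Let $v$ be the successor of $y_i$ in $N_j\cap B$. Then $d(v,y)\le9$, so $a_{j+1}(v)\in B$. If $i<k$, then $y_i<v\le y_k$. Monotonicity gives $a_{j+1}(v)=z$, so $v=y_{i+1}$.

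If $i=k$, monotonicity gives $y_k<z^+$, and so $v\le z^+$. Applying it again gives $z\le a_{j+1}(v)\le z^+$. As $v\notin F$, we get $v\in F_j(z^+)$. The same argument for predecessors completes (a). □

**Corollary 3.3.** *There is a hierarchical path $\pi$ with $\ell(\pi)\le36\beta$ that visits every good family in the order of Lemma 3.2 or its reverse.*

*Proof.* We order the nets from coarse to fine, starting with $\{x_1\}$. Given the order of $N_{j+1}$, replace each $z$ by a list of $F_j(z)$. List a bad family arbitrarily. List a good family as $y_k,\ldots,y_1$ if the current predecessor of $z$ is $z^+$ or its current successor is $z^-$, and as $y_1,\ldots,y_k$ otherwise. The resulting order $\pi$ of $X$ is hierarchical.

Suppose that $F_j(z)$ is good and that $z'$ is both next to $z$ in the order of $N_{j+1}$ and linked to it. Our rule ensures that the end of $F_j(z)$ facing $z'$ is its unique member with a link to $F_j(z')$. With Lemma 3.2(a), this gives the following property.

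(P) Let $u,v$ be consecutive in the order of $N_j$, both in good families. If $a_{j+1}(u)$ and $a_{j+1}(v)$ are equal or linked at level $j+1$, then $u,v$ are linked at level $j$.

Consider an edge $xx'$ of $\pi$. Let $j$ be the smallest integer such that $a_{j+1}(x)$ and $a_{j+1}(x')$ are equal or linked at level $j+1$. It exists because they are equal at very high levels and too far apart to be linked at very low levels. By Lemma 2.1,
$$d(x,x')\le(2+5+2)r_{j+1}=18r_j.$$

The points $a_j(x)$ and $a_j(x')$ are distinct, consecutive in the order of $N_j$, and not linked. In particular $r_j<\mathrm{diam}(X)$. By (P), one of them, say $u$, is in a bad family and hence crooked at level $j$. Charge the edge to $(u,j)$. At most two edges of $\pi$ leave $Q_j(u)$, so this pair is charged at most $36r_j$. □

## 4 Algorithm for Online Insertion

The algorithm maintains the net tree and gives every point other than $x_1$ a *side*, left or right. When $y$ arrives, it does the following.

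1. Compute $h(y)$ and $x=p(y)$.
2. If $x=x_1$, give $y$ the side right.
3. Otherwise let $q=p(x)$. Give $y$ the same side as $x$ if $d(q,y)\ge d(q,x)$, and the opposite side if $d(q,y)<d(q,x)$.

The path $\sigma$ is the traversal of $D(x_1)$ defined by the following recursion. To traverse $D(x)$, first traverse the subtrees of the left children of $x$, from the farthest child to the nearest. Then visit $x$. Then traverse the subtrees of the right children, from the nearest child to the farthest. Ties are broken by arrival order. The tour is $\sigma$ closed into a cycle.

A new point is a leaf, and parents and sides never change. So each arrival inserts one point into $\sigma$ and preserves the order of the others. The description of cells in Section 2 shows that $\sigma$ is hierarchical. Finally, whenever $x=p(y)$ and $q=p(x)$, the path $\sigma$ satisfies
$$y\text{ lies between }q\text{ and }x\quad\Longleftrightarrow\quad d(q,y)<d(q,x). \tag{5}$$

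### 4.1 Bounding the cost

Let $\pi$ be the path of Corollary 3.3. Call a point $y$ that has a grandparent *misplaced* if (5) fails for it in $\pi$. For each $x$ with a misplaced child, let $y_x$ be such a child of highest level.

**Claim 4.1.** $\sum_xd(x,y_x)\le2\ell(\pi)$.

*Proof.* Let $y=y_x$ and $q=p(x)$. Since $D(x)$ is an interval of $\pi$ that avoids $q$, there are two cases up to reversal.

- The order in $\pi$ is $q,y,x$. Then $d(q,y)\ge d(q,x)$, so $d(q,y)+d(y,x)-d(q,x)\ge d(x,y)$.
- The order in $\pi$ is $q,x,y$. Then $d(q,y)<d(q,x)$, so $d(q,x)+d(x,y)-d(q,y)\ge d(x,y)$.

Thus, if the three points are consecutive in a restriction of $\pi$, deleting the middle one saves at least $d(x,y_x)$.

Fix a parity. Starting from $\pi$, process the points $q$ whose depth in the net tree has that parity, deepest first. Processing $q$ will delete all its remaining proper descendants and nothing else. Hence, when we reach $q$, it is still present, and so are its children and grandchildren.

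To process $q$, repeatedly pick a child $x$ such that what remains of $D(x)$ is adjacent to $q$. This is possible because $\pi$ is hierarchical. If $y_x$ is undefined, delete all of $D(x)$. Otherwise, first delete all of $D(x)$ except $x$ and $y_x$. The points $q,x,y_x$ are now consecutive in some order. Delete the middle one, and then the last point of $D(x)$.

No deletion increases the length, so the savings total at most $\ell(\pi)$. Adding the bounds for the two parities proves the claim. □

**Lemma 4.2.** $\ell(\sigma)\le13884\,\beta+192\,\mathrm{diam}(X)$.

*Proof.* Let $U$ consist of the points $y\ne x_1$ for which at least one of the following holds:

(i) the family $F_{h(y)}(p(y))$ is bad;

(ii) $p(y)=x_1$;

(iii) $y$ is misplaced.

A point of type (i) is crooked at its own level, so these points have total weight at most $\beta$. Apart from them, every point has at most four children of each level, by Lemma 3.2. Summing a geometric series, the remaining children of $x_1$ weigh at most $8\,\mathrm{diam}(X)$. Likewise, the remaining misplaced children of a point $x$ weigh at most $8w(y_x)\le8d(x,y_x)$. By Claim 4.1, the total weight of $U$ satisfies
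$$W\le\beta+8\,\mathrm{diam}(X)+16\,\ell(\pi).$$

Cut the edges $(y,p(y))$ for $y\in U$, and let $K$ be a component. We show that $\sigma|K$ equals $\pi|K$ or its reverse. This is trivial for the component $\{x_1\}$. Otherwise the top point of $K$ has a parent. Reverse $\pi$, if necessary, so that it orders these two points as $\sigma$ does.

No other point of $K$ is misplaced. By (5) and induction on depth, the two paths therefore place every $y\in K$ on the same side of $p(y)$.

Now take $x\in K$ and those of its children in $K$ that lie on one side of it. Both paths place them outward from $x$ in order of increasing distance from $x$. For $\sigma$ this is the definition. For $\pi$ it follows from (1) and the contiguity of cells when the levels differ, and from Lemma 3.2(b) when they are equal. Subtrees are contiguous in both paths, so the paths agree on $K$.

Thus $\ell(\sigma|K)=\ell(\pi|K)$ for every component. Applying Lemma 2.2 to both paths gives
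$$\ell(\sigma)\le\ell(\pi)+24W\le385\,\ell(\pi)+24\beta+192\,\mathrm{diam}(X).$$
The lemma follows from $\ell(\pi)\le36\beta$. □

Closing $\sigma$ into a tour adds at most $\mathrm{diam}(X)$. By Lemmas 3.1 and 4.2, the tour has length at most $3\cdot10^{10}\,\mathrm{mst}(X)$. The moment fixed in Section 2 was arbitrary, so this holds after every arrival.

For the running time, let $y$ be a new point and compute $i_z=\lceil\log_2d(y,z)\rceil$ for each earlier $z$. Among the points with $i_z\le h(z)$, the earliest one minimizing $i_z$ is $p(y)$, and $h(y)=i_{p(y)}-1$. An insertion thus takes $O(n)$ comparisons and rounded logarithms. This completes the proof of Theorem 1.1.

### 4.2 Path-constrained TSP

To prove Theorem 1.2, run the algorithm on the set $X$ consisting of $x_1=v_1$ and the arriving points. All children of $x_1$ are right children, so $\sigma$ always starts at $v_1$. Maintain the path formed by $\sigma$ followed by $v_2,\ldots,v_k$. It changes only by insertions and keeps its endpoints.

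By the triangle inequality, its length exceeds $\ell(P)$ by at most the length of the tour obtained by closing $\sigma$. This is at most $c_0\,\mathrm{mst}(X)$. Shortcutting an optimal path gives a spanning tree of $X$, so $\mathrm{mst}(X)\le\mathrm{OPT}$.

Finally, every spanning path that visits $v_1,\ldots,v_k$ in order has length at least $\max\{\ell(P),\mathrm{OPT}\}$. The ratio for the path-constrained problem is therefore at most $c_0+1$. □

## 5 Asymmetric Distances

We now prove Theorem 1.3. Given a partial order $\preceq$, set $d(u,v)=0$ if $u\preceq v$ and $d(u,v)=1$ otherwise. Transitivity gives the asymmetric triangle inequality. A *run* of a path is a maximal contiguous increasing part of it.

We define a random partial order $\mathcal P_k$ on $9^k$ points, together with an arrival order. Let $\mathcal P_0$ be a single point. For $k\ge1$, take nine independent copies $A_i,B_i,C_i$ ($i\in\mathbb Z_3$) of $\mathcal P_{k-1}$ and an independent uniform shift $\theta\in\mathbb Z_3$. Put every $A$-copy entirely below every $B$-copy. Put $C_i$ entirely above $A_i$ and below $B_{i+\theta}$. There are no other relations between copies. The copies arrive one after another, with the $C$-copies last.

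By induction, $\mathcal P_k$ can always be partitioned into $3^k$ chains.

**Lemma 5.1.** *For every deterministic online insertion algorithm, the final order of $\mathcal P_k$ has at least $4^k$ runs in expectation.*

*Proof.* The case $k=0$ is trivial. For $k\ge1$, consider one copy, and condition on $\theta$ and on the earlier copies. The algorithm then acts on this copy as a deterministic online algorithm for $\mathcal P_{k-1}$. So the order restricted to the copy has at least $4^{k-1}$ runs in expectation. Mark the first point of each such run. Let $a,b,c$ be the total numbers of marks in the $A$-, $B$- and $C$-copies. Each has expectation at least $3\cdot4^{k-1}$.

Two points in one run of the final order are in one run of every restriction that contains them. Hence a run contains at most one mark from each copy. It also meets at most one copy of each letter. If there are $R$ runs, of which $m$ contain three marks, then
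$$a+b+c\le2R+m.$$

Call an $A$-mark and a $B$-mark a *couple* if they lie in one run just before the $C$-copies arrive. There are at most $a$ couples, and they are independent of $\theta$. Each final run with three marks contains its own couple, drawn from $A_i$ and $B_{i+\theta}$ for some $i$. A given couple has this form with probability $1/3$. Therefore $\mathbb E[m]\le\mathbb E[a]/3$, and
$$2\,\mathbb E[R]\ge\tfrac23\mathbb E[a]+\mathbb E[b]+\mathbb E[c]\ge8\cdot4^{k-1}.\qquad\square$$

For tours, present first a point $s$ below all others. The length of a tour is then the number of runs in its order of $\mathcal P_k$, read from $s$. For paths, also present a point $t$ above all others. The length of an $s$-$t$ path is the number of runs minus one.

An optimal order has at most $3^k$ runs. By averaging, every randomized algorithm has a fixed input on which its expected ratio is at least $(4/3)^k\ge9^{k/8}$. The input has at most $9^k+2$ points and can be padded with duplicates. This proves Theorem 1.3. □

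## 6 Conclusions

In symmetric metrics, fixing the order of the points as they arrive costs only a constant factor, although fixing the edges of a tree costs $\Theta(\log n)$. With asymmetric distances the cost is polynomial, even though a single offline extension is cheap [8].

Two quantitative questions remain. First, our constant is far too large to improve on $\log_2n$ for inputs of practical size. What is the best possible ratio, and what is the true ratio of the algorithm in Section 4? Second, for asymmetric tours there is a gap between $\Omega(n^{1/8})$ and the trivial upper bound of $n$. What is the right exponent?
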